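# Nearly Tight Additive Approximation for Broadcast Scheduling via Local Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline broadcast scheduling of $n$ unit-size pages, where the cost of a schedule is its average response time. Bansal, Charikar, Krishnaswamy and Li showed how to achieve cost $(2+\gamma)\,\mathrm{OPT}+\tilde O(\log^{1.5}n)$ for any fixed $\gamma>0$. We give a randomized algorithm, running in expected polynomial time, that achieves
$$\mathrm{OPT}+O\big(\mathrm{OPT}^{1/3}\log^{2/3}n+\log n\big).$$
This is at most $(1+\epsilon)\,\mathrm{OPT}+O(\log n)$ for every fixed $\epsilon>0$. It also lowers the worst-case additive error from $O(\sqrt n)$ to $O(n^{1/3}\log^{2/3}n)$.

The exponent $1/3$ is optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under this assumption, every polynomial-time algorithm has additive error $\Omega((n/\log n)^{1/3})$ on some instances with $\mathrm{OPT}=\Theta(n)$. The natural LP has an additive integrality gap of at least the same order.

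## 1 Introduction

In broadcast scheduling, a server holds $n\ge2$ pages and can transmit one of them in each slot $1,2,\dots$. For each page $p$ and each time $t\in\{0,\dots,T\}$, we are given the number $w_{pt}$ of requests for $p$ that arrive at $t$. These requests are served in the first slot $u>t$ in which $p$ is transmitted, and their response time is $u-t$. The whole input is known in advance, and we want to minimize the average response time. We write OPT for the optimum. Cycling through the pages shows that $1\le \mathrm{OPT}\le n$.

Erlebach and Hall [10] proved that the problem is NP-hard, and the first algorithms needed a faster server [14]. Without extra speed, Bansal, Charikar, Khanna and Naor [1] achieved additive error $O(\sqrt n)$. Bansal, Coppersmith and Sviridenko [3] made the additive term polylogarithmic, at the price of a constant factor in front of OPT. Bansal, Charikar, Krishnaswamy and Li [2] then used discrepancy theory to obtain, for any $\gamma>0$, cost
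$$(2+\gamma)\,\mathrm{OPT}+O\Big(\sqrt{\log_{1+\gamma}n\cdot\log\log n}\,\log n\Big).\tag{1.1}$$
They also proved a multiplicative integrality gap of $\Omega(\log n)$ and a conditional hardness factor of $\Omega(\log^{1/2-\epsilon}n)$. To our knowledge, the guarantees of [1] and [2] are the best published ones.

Other versions of the problem are better understood. Maximum response time admits an approximation scheme [13]. For average response time, there are online algorithms with constant competitive ratio at speed $1+\epsilon$ [12, 6].

**Our Results.** We remove the factor $2+\gamma$ from (1.1).

**Theorem 1.1.** *A randomized algorithm finds, in expected polynomial time, a schedule of average response time at most*
$$\mathrm{OPT}+O\Big(\log n+(\mathrm{OPT}\cdot\log n)^{1/3}+(\mathrm{OPT}\cdot\log^2\mathrm{OPT})^{1/3}\Big).$$

The additive error is $O(\log n)$ when $\mathrm{OPT}\le\log^2n$, and it is always $O(n^{1/3}\log^{2/3}n)$. The approximation ratio tends to $1$ whenever $\mathrm{OPT}/\log n\to\infty$. Theorem 1.1 is derived from the following trade-off.

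**Theorem 1.2.** *For any $\epsilon\in(0,1]$, a randomized algorithm finds, in expected time polynomial in the input size and $1/\epsilon$, a schedule of average response time at most*
$$(1+\epsilon)\,\mathrm{OPT}+O\Big(\log n+\frac{\sqrt{\log n}+\log(1/\epsilon)}{\sqrt\epsilon}\Big).$$

The choice $\epsilon=1/\log n$ gives $(1+1/\log n)\,\mathrm{OPT}+O(\log n)$, which improves both terms of (1.1). Both theorems hold with the value of the natural LP in place of OPT. In that form the term $\log n$ is necessary, by the integrality gap of [2].

We use the framework of [3]. The fractional transmissions of each page are cut into blocks, an offset is chosen in each block, and conflicting transmissions wait in a queue. We add three ingredients.

- **Random cuts.** We cut at time $c$ with probability about $\epsilon/\sigma(c)$, where $\sigma(c)$ is the fractional response time at $c$. Every request loses only a factor $1+\epsilon$.
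- **Non-uniform slack.** We delete as much fractional transmission as nearby requests can afford. The deleted fraction may be polynomially small in places, but only in a few places in each block.
- **Local discrepancy.** Slack limits how long a rounding error affects the queue. We therefore bound the expected delay at each time, rather than the maximum delay, using a coloring whose error depends on the slack and not on the size of the instance.

The exponent $1/3$ has a simple informal explanation. Suppose a page is sent about every $g$ slots. Changing its offset once every $k$ transmissions costs about $g/k$ per request. What remains resembles a system of $k$ permutations, with discrepancy about $\sqrt k$. The two losses balance at $g^{1/3}$. Our negative results show that this loss is unavoidable.

**Theorem 1.3.** *There is a constant $c>0$ such that, for infinitely many $n$, some instance has LP value at most $n/4+3$ and $\mathrm{OPT}\ge n/4+c(n/\log n)^{1/3}$.*

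**Theorem 1.4.** *There is a constant $c>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm distinguishes $\mathrm{OPT}\le n/4+3$ from $\mathrm{OPT}\ge n/4+c(n/\log n)^{1/3}$ for all large $n$.*

Under this assumption, the best worst-case additive error is now known within a factor $O(\log n)$. For any small fixed $\eta>0$, an additive error of $\mathrm{OPT}^{1/3-\eta}\operatorname{polylog}n$ is impossible. The additive term in Theorem 1.2 also cannot be lowered to $\epsilon^{-1/2+\eta}\operatorname{polylog}n$, as the choice $\epsilon=n^{-2/3-\eta}$ shows.

**Organization.** Section 2 gives the algorithm, assuming a discrepancy theorem that is proved in Section 3. Section 4 proves the lower bounds. Logarithms are to base 2 unless written $\ln$, and auxiliary symbols are local to their section.

## 2 An Additive Approximation for Broadcast Scheduling

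As in [3], we first build a *tentative schedule*, which may place several transmissions in one slot. Let $\mu(I)$ be the number of its transmissions in an interval $I$. Its *backlog at time $t$* is
$$b(t)=\max_{0\le t'\le t}\big(\mu((t',t])-(t-t')\big).$$

**Lemma 2.1.** *A tentative schedule can be turned into a feasible one in which every transmission planned for slot $t$ takes place in $[t,t+b(t)]$.*

*Proof.* Put each transmission into a first-in-first-out queue at its planned slot, and send one per slot. The queue length at the end of slot $t$ equals $b(t)$, since both start at $0$ and satisfy $b(t)=\max\{0,\,b(t-1)+\mu(\{t\})-1\}$. ∎

**The LP Relaxation.** We may assume that $T$ is polynomial in the input size. Indeed, any schedule can clear all outstanding requests in the first $n$ slots of a gap between arrivals without delaying any request. Longer gaps can therefore be shortened to $n$.

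The natural LP has nonnegative variables $y_{pu}$ and $x_{ptu}$, for $0\le t\le T$ and $t<u\le T+n$:
$$\min\ \frac{\sum_{p,t,u}w_{pt}(u-t)x_{ptu}}{\sum_{p,t}w_{pt}}\qquad\text{s.t.}\qquad\sum_py_{pu}\le1,\quad\sum_ux_{ptu}\ge1,\quad x_{ptu}\le y_{pu}.$$
Let LP be its value. Let $y^*$ be an optimal solution, extended by zeros after slot $T+n$.

**Notation.** When the page is fixed we drop the index $p$. For a sequence $y$, let $y(t,c]=\sum_{t<u\le c}y_u$, which we call the *mass* of $(t,c]$. The cheapest way to serve a request that arrives at $t$ is
$$x_{tu}=\min\{1,y(t,u]\}-\min\{1,y(t,u-1]\}.$$
Its cost is
$$\sigma_y(t)=\sum_{u>t}(u-t)x_{tu}=\sum_{c\ge t}\big(1-y(t,c]\big)_+ .\tag{2.1}$$
The last expression shows that $\sigma_y(t)$ is convex and nonincreasing in $y$, and that $1\le\sigma_y(t)\le\sigma_y(t+1)+1$.

Our rounding has a guarantee for each individual request. Until the end of Section 2.2, $1/\epsilon\ge4$ is an integer and $\Lambda=C(1/\epsilon+\log n)$, where $C$ is a sufficiently large absolute constant.

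**Theorem 2.1.** *In expected time polynomial in the input size and $1/\epsilon$, one can sample a schedule in which every request $(p,t)$ has expected response time at most*
$$(1+6\epsilon)\,\sigma_{y^*}(p,t)+O\Big(\sqrt\Lambda\,\big(\sqrt{\log n}+\log\Lambda\big)\Big).$$

### 2.1 Phase 1: Creating Slack and Cutting into Blocks

Let $y_{pu}=(1-1/n)y^*_{pu}+1/n^2$ for all $u\ge1$. Then $\sum_py_{pu}\le1$. The constant sequence $1/n$ has fractional response time $(n+1)/2$, so convexity gives
$$\sigma_y(p,t)\le\sigma_{y^*}(p,t)+1\qquad(t\le T).\tag{2.2}$$
The rest of this phase treats each page separately.

**Creating Slack.** Define
$$G(t)=\min\{d:\ y(t,t+d]\ge2\},\qquad h(t)=\min_{0\le t'\le t}\big(\sigma_y(t')+t-t'\big),\qquad q_t=\epsilon\,\frac{h(t)}{G(t)}.$$
Then $1\le h(t)\le\sigma_y(t)\le G(t)\le2n^2$, and $h(u)\le h(t)+u-t$ for $u\ge t$.

Let $L$ be the least integer with $2^L\ge2n^4/\epsilon$. Obtain $z_t$ by rounding $(1-q_t)y_t$ down to a multiple of $2^{-L}$. Since $2^{-L}\le q_ty_t$ and $q_t\le1/4$,
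$$z_t\ge(1-2q_t)y_t\ge y_t/2,\qquad(1+q_t)z_t\le y_t.\tag{2.3}$$

**Lemma 2.2.** *For every $t\ge0$, we have $\sigma_z(t)\le(1+4\epsilon)\sigma_y(t)$.*

*Proof.* Let $x_{tu}$ be the cheapest assignment for $y$, and let $f$ be the first slot with $z(t,f]\ge1$. For $u>t$ we have $z(u,u+G(u)]\ge1$ by (2.3), so $f\le u+G(u)$.

The terms with $c\ge f$ in the last sum of (2.1) vanish for both $y$ and $z$. For $t\le c<f$, the inequality $z_u\ge(1-2q_u)x_{tu}$ gives
$$\big(1-z(t,c]\big)-\big(1-y(t,c]\big)_+=\sum_{t<u\le c}(x_{tu}-z_u)\le\sum_{t<u\le c}2q_ux_{tu}.$$
Sum over $c$. Each $u$ occurs at most $G(u)$ times, so
$$\sigma_z(t)-\sigma_y(t)\le2\epsilon\sum_ux_{tu}h(u)\le2\epsilon\sum_ux_{tu}\big(\sigma_y(t)+u-t\big)=4\epsilon\,\sigma_y(t).\qquad∎$$

**Random Blocks.** Starting at slot 1, divide time alternately into stretches and buffers.

- A *stretch* is the shortest next interval with $\sum_c\epsilon/\sigma_z(c)\ge1$.
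- A *buffer* is the shortest next interval of $z$-mass at least 1.

Stop at the end $H$ of the first buffer that lies entirely after $T$. Then $H=T+O(n^2/\epsilon)$.

In each stretch, independently choose one slot $c$ as a *cut*, with probability proportional to $1/\sigma_z(c)$. Thus
$$\Pr[c\text{ is a cut}]\le\epsilon/\sigma_z(c).\tag{2.4}$$
The cuts $c_1<c_2<\cdots$ divide $(0,H]$ into *blocks* $(0,c_1],(c_1,c_2],\dots$. Every block except the first contains a whole buffer. Every block lies within two consecutive stretches and the buffer between them, or within the last stretch and the last buffer.

**Tokens and Offsets.** Place $2^Lz_t$ *tokens* in slot $t$. Number the tokens of each block $0,1,2,\dots$ in time order. An *offset* $\alpha\in\{0,\dots,2^L-1\}$ for a block selects the tokens whose numbers are congruent to $\alpha$ modulo $2^L$. The page is tentatively transmitted in the slots of the selected tokens.

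For $t\le T$, let $\tau(t)$ be the first slot after $t$ with a tentative transmission of the page. Each buffer contains a selected token. Hence $\tau(t)$ exists, and it is determined by the offsets of the block containing slot $t+1$ and of the next block, if there is one.

**Lemma 2.3.** *Suppose that, given the cuts, every offset is uniform and the offsets of any two consecutive blocks of a page are independent. Then $\mathbb E[\tau(t)-t]\le(1+\epsilon)\sigma_z(t)$ for $t\le T$.*

*Proof.* Condition on the cuts. An interval $(t,u]$ inside a block contains no selected token with probability $(1-z(t,u])_+$.

If $t+1$ is in the last block, the conditional expectation is therefore $\sigma_z(t)$. Otherwise let $c$ be the first cut with $c>t$. The block after $c$ has mass at least 1, so $\mathbb E[\tau(t)-t]$ equals
$$\sum_{u=t}^{c-1}\big(1-z(t,u]\big)_++\big(1-z(t,c]\big)_+\,\sigma_z(c).$$
The sum over $u$ is at most $\sigma_z(t)$. By (2.4), the expectation of the last term over the cuts is at most $\epsilon\sum_{c>t}(1-z(t,c])_+\le\epsilon\sigma_z(t)$. ∎

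**Cells and Depths.** Split the tokens of a block into consecutive *cells* of $2^L$ tokens each, where the last cell may be smaller. The *depth* of a cell is
$$\lambda=1+\max_t\ \ln\frac{G(t)}{h(t)},$$
where $t$ ranges over the slots of its tokens. Then $1\le\lambda\le1+\ln(2n^2)$, and $q_t\ge\epsilon e^{-\lambda}$ in all these slots. So only deep cells can have little slack. The next lemma shows that they are rare.

**Lemma 2.4.** *For every choice of cuts, the depths of the cells of each block $B$ sum to at most $\Lambda$.*

*Proof.* We bound $\sum_{t\in B}1/\sigma_y(t)$, then $\sum_{t\in B}1/h(t)$, and then the depths.

A stretch has $\sum1/\sigma_z\le1/\epsilon+1$. A buffer $(a,a']$ has length at most $2n^2$. Let $f$ be the first slot with $z(a,f]\ge1/2$.

- For $a<t<f$ we have $z(t,f-1]<1/2$, so $\sigma_z(t)\ge(f-t)/2$.
- For $f\le t<a'$ we have $z(t,a'-1]<1/2$, so $\sigma_z(t)\ge(a'-t)/2$.

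Thus a buffer has $\sum1/\sigma_z=O(\log n)$. Since $\sigma_z\le2\sigma_y$, we get $\sum_{t\in B}1/\sigma_y(t)=O(1/\epsilon+\log n)$.

Next we claim that
$$\frac1{h(t)}\le\ln\frac{h(t)}{h(t-1)}+\frac2{\sigma_y(t)}.$$
Note that $h(t)=\min\{h(t-1)+1,\sigma_y(t)\}$. If $h(t)=h(t-1)+1$, the logarithm alone is at least $1/h(t)$. If $h(t)=\sigma_y(t)$, then $h(t-1)\le\sigma_y(t-1)\le h(t)+1$, so the logarithm is at least $-1/\sigma_y(t)$. This proves the claim. Summing it over $B$ gives
$$\sum_{t\in B}\frac1{h(t)}\le\ln(2n^2)+\sum_{t\in B}\frac2{\sigma_y(t)}=O(1/\epsilon+\log n).\tag{2.5}$$

Finally, let $B$ have $r$ cells, with depths $\lambda_1,\dots,\lambda_r$. Let $e_0$ be the first slot of $B$, and let $e_i$ be the slot of the last token of cell $i$. Fix $i\le r-4$, and let $t\in[e_{i-1},e_i]$ attain the maximum in the definition of $\lambda_i$.

Cells $i+1,i+2,i+3$ have total mass 3, and slot $e_i$ has mass at most 1. Hence $y(e_i,e_{i+3}]\ge2$, and so $t+G(t)\le e_{i+3}$. Therefore
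$$\sum_{u=e_{i-1}}^{e_{i+3}-1}\frac1{h(u)}\ \ge\sum_{j=0}^{G(t)-1}\frac1{h(t)+j}\ \ge\ \ln\Big(1+\frac{G(t)}{h(t)}\Big)\ \ge\ \frac{\lambda_i}2,$$
where the last step uses $1+x\ge2\sqrt x$. Each slot of $B$ occurs in at most four of these sums. The last four cells have depth $O(\log n)$. The lemma now follows from (2.5). ∎

### 2.2 Phase 2: Choosing the Offsets

We first state the discrepancy theorem. A *list* is a sequence of entries, each consisting of a variable and a sign. It is *alternating* if the successive entries of each variable have opposite signs.

Given real values $x_v$ for the variables and a set $J$ of entries, let $x(J)$ be the sum over $J$ of the sign of the entry times the value of its variable. We write $A(i,j]$ for the segment of a list $A$ in positions $i+1,\dots,j$.

**Theorem 2.2.** *Let $(A_s)$ be finitely many alternating lists on $m$ variables, where variable $v$ occurs $k_s(v)$ times in $A_s$. Let $\delta_s\in(0,1]$, and let $K_s\ge1$ be integers with $\sum_sk_s(v)/K_s\le1/40$ for every $v$. For a coloring $\chi\in\{\pm1\}^m$, put*
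$$Z_s(j)=\max_{0\le i\le j}\big(\chi(A_s(i,j])-\delta_s(j-i)\big).$$
*In expected time polynomial in the input size and $\max_sK_s/\delta_s$, one can sample $\chi$ such that $\mathbb E\chi=0$ and, for every $s$ and every fixed nonempty set $Q$ of positions,*
$$\mathbb E\max_{j\in Q}Z_s(j)=O\Big(\sqrt{K_s}\,\log\frac{2K_s|Q|}{\delta_s}\Big).$$

**The Rounding Algorithm.** Divide the blocks into two *classes*, according to whether they are odd or even in the block sequence of their page. The two classes are rounded separately, with independent randomness.

A cell and its tokens have *type* $s\ge0$ if the depth of the cell lies in $[2^s,2^{s+1})$. Only types with $2^s\le1+\ln(2n^2)$ occur. A token of type $s$ in slot $t$ satisfies
$$q_t\ge\eta_s:=\epsilon\exp(-2^{s+1}).$$

Within a class we fix the offsets one bit at a time, starting with the least significant bit. This is the halving method of Lovász, Spencer and Vesztergombi [15]. There are steps $\ell=L,L-1,\dots,1$.

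Before step $\ell$, the offset of each block is known modulo $2^{L-\ell}$, say with residue $\alpha$. The *survivors* of the block are its tokens numbered $\alpha+j2^{L-\ell}$, for $j\ge0$. Each has weight $2^{-\ell}$. Step $\ell$ does the following.

1. Give survivor $\alpha+j2^{L-\ell}$ the sign $(-1)^j$, and take its block as its variable.
2. Form a list $A_s$ from all survivors of type $s$ in the class. Sort it by slot, keeping the tokens of each block in their original order.
3. Sample $\chi$ using Theorem 2.2, with
$$K_{\ell,s}=\lceil40\cdot2^{\ell-s}\Lambda\rceil,\qquad\delta_{\ell,s}=2^{-\ell-1}\eta_s.$$
4. In each block $B$, keep the survivors of sign $\chi(B)$. This fixes the next bit of its offset.

We check that Theorem 2.2 applies. Every complete cell has $2^\ell$ survivors, an even number, so the lists are alternating. This is a form of the interleaving property used in [2]. A cell of type $s$ and depth $\lambda$ contributes at most $2^\ell/K_{\ell,s}\le\lambda/(40\Lambda)$ to $\sum_sk_s(B)/K_{\ell,s}$. By Lemma 2.4, this sum is at most $1/40$. The number of tokens and all ratios $K_{\ell,s}/\delta_{\ell,s}$ are polynomial in $n$, $T$ and $1/\epsilon$.

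Since $\mathbb E\chi=0$, each bit of an offset is uniform given the earlier steps. Consecutive blocks of a page lie in different classes. So the hypotheses of Lemma 2.3 hold.

**Bounding the Delay.** For class $a$ and step $\ell$, let $Z^a_{\ell,s}(t)\ge0$ denote $Z_s(j)$, where $j$ is the number of entries of $A_s$ in slots up to $t$.

**Lemma 2.5.** *For every $t$, we have $b(t)\le2\sum_{a,\ell,s}2^{-\ell}Z^a_{\ell,s}(t)$.*

*Proof.* Fix $I=(t',t]$. Let $\mu^{a,s}_\ell$ be the total weight of the survivors of class $a$ and type $s$ in $I$ before step $\ell$. Let $\mu_0^{a,s}$ count those that are finally selected.

In step $\ell$ these survivors form a segment $J$ of $A_s$. Exactly $(|J|+\chi(J))/2$ of them are kept, and their weight doubles. Hence
$$\mu^{a,s}_{\ell-1}=2^{-\ell}\big(|J|+\chi(J)\big)\le(1+\delta_{\ell,s})\,\mu^{a,s}_\ell+2^{-\ell}Z^a_{\ell,s}(t).$$
Since $\prod_\ell(1+\delta_{\ell,s})\le e^{\eta_s/2}\le1+\eta_s\le2$, iterating gives
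$$\mu_0^{a,s}\le(1+\eta_s)\mu_L^{a,s}+2\sum_\ell2^{-\ell}Z^a_{\ell,s}(t).$$
Sum over $a$ and $s$. The left sides add up to $\mu(I)$. By (2.3),
$$\sum_{a,s}(1+\eta_s)\mu^{a,s}_L\le\sum_{u\in I}\sum_p(1+q_{pu})z_{pu}\le|I|.\qquad∎$$

The slot $\tau(t)$ is correlated with the backlog. The sets $Q$ in Theorem 2.2 let us handle this.

**Lemma 2.6.** *For every request $(p,t)$, we have $\mathbb E\,b(\tau(t))=O\big(\sqrt\Lambda(\sqrt{\log n}+\log\Lambda)\big)$.*

*Proof.* Fix $a,\ell,s$. Condition on all cuts, on all offsets of the other class, and on the steps of class $a$ that precede step $\ell$.

At most one of the blocks that determine $\tau(t)$ is in class $a$, and it has $2^\ell$ possible offsets left. So $\tau(t)$ lies in a set of at most $2^\ell$ slots that is fixed before $\chi$ is sampled. We apply Theorem 2.2 to the corresponding positions. Using $2^s\le\Lambda$ and $1/\epsilon\le\Lambda$, we get
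$$\mathbb E\,Z^a_{\ell,s}(\tau(t))=O\Big(\sqrt{2^{\ell-s}\Lambda}\,\big(\ell+\log\Lambda+2^s\big)\Big).$$
By Lemma 2.5,
$$\mathbb E\,b(\tau(t))=O(\sqrt\Lambda)\sum_{\ell\ge1}2^{-\ell/2}\sum_s\Big(2^{-s/2}(\ell+\log\Lambda)+2^{s/2}\Big).$$
The sums over $s$ are geometric, and $2^s=O(\log n)$. This gives the stated bound. ∎

*Proof of Theorem 2.1.* By Lemma 2.1, the response time is at most $\tau(t)-t+b(\tau(t))$. Combine (2.2) with Lemmas 2.2, 2.3 and 2.6, and use $(1+\epsilon)(1+4\epsilon)\le1+6\epsilon$. ∎

### 2.3 Proofs of Theorems 1.1 and 1.2

Given $\epsilon\in(0,1]$, apply Theorem 2.1 with parameter $1/\lceil12/\epsilon\rceil$. Its additive term $\beta$ is $O(\log n)$ if $1/\epsilon\le\log n$. Otherwise it is $O\big((\sqrt{\log n}+\log(1/\epsilon))/\sqrt\epsilon\big)$.

The cost of the sampled schedule minus LP is nonnegative, and its expectation is at most $\epsilon\,\mathrm{LP}/2+\beta$. By Markov's inequality, the cost is at most $(1+\epsilon)\mathrm{LP}+2\beta$ with probability at least $1/2$. Repeating until this happens proves Theorem 1.2.

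For Theorem 1.1, let $M=\log n+\log^2\mathrm{LP}$. Choose $\epsilon\in(0,1]$ within a factor 2 of $\min\{1,(M/\mathrm{LP}^2)^{1/3}\}$. Then $\log(1/\epsilon)=O(1+\log\mathrm{LP})$, so the cost exceeds LP by
$$O\big(\log n+\epsilon\,\mathrm{LP}+\sqrt{M/\epsilon}\big)=O\big(\log n+\sqrt M+(M\cdot\mathrm{LP})^{1/3}\big).$$
Since $1\le\mathrm{LP}\le\mathrm{OPT}\le n$, we have $\sqrt M=O(\log n)$, and the theorem follows. ∎

## 3 Local Discrepancy of Alternating Lists

We now prove Theorem 2.2. The random walk and its analysis follow Bansal, Dadush and Garg [4] and Bansal and Garg [5], where the error of a set is charged to the variables that were ever left unprotected. Dutta, Jha and Jiang [9] use a binary tree of guarded prefixes to limit the number of such variables. Their rule loses a logarithmic factor in the number of guards. We avoid this loss by allowing a prefix to use a guard on either side of it.

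**Notation.** We may assume $m\ge2$. Because the lists are alternating, for each segment $J$ the linear form $x\mapsto x(J)$ has all its coefficients in $\{0,\pm1\}$.

Let $W_s$ be the least power of two with $W_s\ge3K_s/\delta_s$. Cut $A_s$ into *windows* of $W_s$ positions, padding the last one with blanks. On each window, build the complete binary tree whose nodes are its dyadic segments. For a position $j$, let $P_j$ be the prefix of its window that ends at $j$.

### 3.1 The Random Walk

The steps of the walk come from the following lemma. It is a variant of [5, Theorem 6] that needs only rational arithmetic. Its proof is in Appendix A.

**Lemma 3.1.** *Let $M\in\{0,\pm1\}^{r\times m'}$ with $m'\ge1$ and $r\le m'/10$, and let $\zeta\in(0,1)$. In time polynomial in $m'$ and $\log(1/\zeta)$, one can find a rational diagonal matrix $D$, with diagonal entries in $(0,1]$, such that the following holds. If $\Pi$ is the orthogonal projection onto $\ker(MD)$ and $U=D\Pi D$, then*
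$$\operatorname{tr}U\ge\tfrac12\qquad\text{and}\qquad U\preceq2\operatorname{diag}(U)+\zeta I.$$

Set $\gamma=m^{-2}$, $N=2m^6$ and $\zeta=1/N$. The walk starts at $x=0$ and makes $N$ steps. A variable $v$, and each of its entries, is *alive* while $|x_v|<1-1/m$. Only alive variables move.

A node in a tree of $A_s$ is *heavy* if it has more than $K_s$ alive entries, and *light* otherwise. Leaves are light, and a light node stays light. A node is *guarded* if it is heavy and either is a root or has a heavy sibling.

For each guarded node $w$, we put two constraints on the next increment $\Delta x$. We require $\Delta x(w)=0$, and $\Delta x(w^-)=0$, where $w^-$ is the part of the window to the left of $w$.

A tree with $f\ge1$ minimal heavy nodes has $2f-1$ guarded nodes, and the minimal heavy nodes are disjoint. If $m'$ variables are alive, the number of constraints is therefore at most
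$$4\sum_s\sum_{v\text{ alive}}\frac{k_s(v)}{K_s}\le\frac{m'}{10}.$$

If $m'=0$, the step does nothing. Otherwise apply Lemma 3.1 to the constraints, restricted to the alive variables, and set
$$\Delta x=\gamma D\Pi\xi,$$
where $\xi$ is a vector of independent uniform signs. This increment satisfies the constraints, has a symmetric distribution, and has covariance $\gamma^2U$. Also $\|\Delta x\|_2\le m^{-3/2}$, so $x$ stays in $[-1,1]^m$. Each increment has polynomial bit length, with a bound that does not depend on $x$.

### 3.2 Bounding a Prefix of a Window

Fix a list and drop the index $s$. Fix a position $j$. Its *pieces* are the leaf $j$ and the siblings of the nodes on the path from $j$ to the root. These $1+\log W$ pieces partition the window.

A variable is *exposed* at a step if it is alive and has an entry in a light piece. It then stays exposed for as long as it is alive. Each piece has at most $K$ alive entries at the first step at which it is light. Hence at most $K(1+\log W)$ variables are ever exposed.

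**Lemma 3.2.** *At each step, $\Delta x(P_j)=\langle a,\Delta x\rangle$ for some $a\in\{0,\pm1\}^m$ that is determined before the step and is supported on the exposed variables.*

*Proof.* It suffices to write $\Delta x(P_j)=\pm\Delta x(J)$, where the segment $J$ is a union of light pieces. If the root is light, take $J=P_j$.

Otherwise consider the path from the root to $j$. Let $w$ be its lowest guarded node, and let $u$ be its highest light node. The nodes strictly between them are heavy and unguarded, so their siblings are light. All pieces inside $u$ are light too. Thus the only piece inside $w$ that can be heavy is the sibling of $u$.

If this sibling is to the right of $j$, use $\Delta x(P_j)=\Delta x(w\cap P_j)$. If it is to the left, use $\Delta x(P_j)=-\Delta x(w\setminus P_j)$. Both identities follow from the constraints for $w$. ∎

**Lemma 3.3.** *For $|\theta|\le1/32$, the final point of the walk satisfies*
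$$\mathbb E\,e^{\theta x(P_j)}\le\exp\big(1+16\theta^2K(1+\log W)\big).$$

*Proof.* Consider one step, conditioned on the past. Let $X$ be the set of exposed variables, and put
$$Y=\theta\,\Delta x(P_j)-16\theta^2\sum_{v\in X}\big((x_v+\Delta x_v)^2-x_v^2\big).$$
By Lemma 3.2, $Y=\langle g,\Delta x\rangle-S$. Here $S=16\theta^2\sum_{v\in X}(\Delta x_v)^2$, and $g$ is supported on $X$ with $g_v=\theta a_v-32\theta^2x_v$. In particular $|g_v|\le2|\theta|$.

Both $S$ and $R=\langle g,\Delta x\rangle^2/2$ lie in $[0,1]$. Since $\Delta x$ is symmetric,
$$\mathbb Ee^Y=\mathbb E\big[\cosh(\langle g,\Delta x\rangle)\,e^{-S}\big]\le\mathbb E\big[e^Re^{-S}\big]\le\mathbb E\big[(1+2R)(1-S/2)\big]\le1+\mathbb E[2R]-\mathbb E[S/2].$$
Lemma 3.1 gives
$$\mathbb E[2R]=\gamma^2g^{\mathsf T}Ug\le8\theta^2\gamma^2\sum_{v\in X}U_{vv}+4\theta^2\gamma^2m\zeta\le\mathbb E[S/2]+\frac1N.$$
So $\mathbb Ee^Y\le1+1/N$. Over all $N$ steps, this yields $\mathbb E\exp(\sum Y)\le e$.

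For each variable, the increments of $x_v^2$ over the steps at which it is exposed telescope to at most 1. Therefore $\sum Y\ge\theta x(P_j)-16\theta^2K(1+\log W)$, which proves the lemma. ∎

### 3.3 Completing the Coloring

After the walk, choose each $\chi_v\in\{\pm1\}$ independently with mean $x_v$. The walk is a martingale, so $\mathbb E\chi=0$.

While some variable is alive, a step increases $\|x\|_2^2$ by at least $\gamma^2/2$ in expectation. Since $\|x\|_2^2\le m$, the probability that some variable is alive at the end is at most $2m/(N\gamma^2)=1/m$. Hence
$$\mathbb E\|\chi-x\|_1=\mathbb E\sum_v(1-x_v^2)\le3.$$
Moreover, $|\chi(J)-x(J)|\le\|\chi-x\|_1$ for every segment $J$.

The value of a whole window stays at zero while its root is heavy. After that, at most $K$ of its entries move. So its final value under $x$ is at most $2K\le\delta W-1$.

Now consider a nonempty segment $J$ that ends at a position $j\in Q$. Let $f$ be the number of windows strictly between its first and last windows. The part of $J$ in its first and last windows is a signed sum of at most three window prefixes $P,P',P''$. Therefore
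$$x(J)-\delta|J|\le|x(P)|+|x(P')|+|x(P'')|-f.$$
The right side is nonpositive when $f\ge3W$.

Let $\mathcal P$ consist of the prefixes of the window of $j$ and of the $3W$ windows before it, for all $j\in Q$. Then $|\mathcal P|\le4W^2|Q|$, and
$$\max_{j\in Q}Z(j)\le3\max_{P\in\mathcal P}|x(P)|+\|\chi-x\|_1.$$
Take $\theta=1/(32\sqrt K)$. Jensen's inequality and Lemma 3.3 give
$$\mathbb E\max_{P\in\mathcal P}|x(P)|\le\frac{\ln(2|\mathcal P|)+1}{\theta}+16\theta K(1+\log W)=O\big(\sqrt K\log(W|Q|)\big).$$
Since $W<6K/\delta$, Theorem 2.2 follows. ∎

## 4 Additive Integrality Gap and Hardness

We reduce from 4-set splitting. An instance is a ground set $U$ with a family $\mathcal S$ of 4-element subsets. A set is *balanced* under a $\pm1$ coloring if its colors sum to zero. We use the following known result.

**Theorem 4.1** ([2, Theorem 3.1]; see also [7])**.** *There are constants $\kappa\in(0,1)$ and $\Delta$ such that, for instances in which every element lies in between 1 and $\Delta$ sets, it is NP-hard to distinguish these cases.*

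- ***Yes:*** *some coloring balances every set.*
- ***No:*** *every coloring leaves at least $\kappa|U|$ sets unbalanced.*

The statement in [2] has a constant fraction of $|\mathcal S|$ in the No case. This implies the form above because $|\mathcal S|\ge|U|/4$. Taking disjoint copies preserves both cases, so we assume that $m=|U|$ is even and sufficiently large. Constants below may depend on $\kappa$ and $\Delta$.

We take two ideas from [2]: randomly ordering families of disjoint sets, and releasing two requests per slot so that pages should be sent in alternate rounds. There, alternation is enforced by geometrically growing gaps between rounds. Our rounds have equal length and no gaps. A schedule can then afford to break the alternation occasionally, and the main task is to show that this does not help.

**Construction of the Instance.** Let $k=4\Delta$. Each set meets fewer than $k$ others, so we can greedily partition $\mathcal S$ into $k$ families of pairwise disjoint sets.

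Put $g=24m$ and $n=2g$. There are two *main* pages $u,\bar u$ for each $u\in U$. The remaining pages are *dummies*, and they are split into a fixed sequence of quadruples.

Each family defines a partition of the main pages into $m/2$ quadruples. For each set $S$ of the family, take $S$ and $\{\bar u:u\in S\}$. Pair up the elements that the family does not cover, and take $\{u,\bar u,v,\bar v\}$ for each pair.

There are $R=2kg$ *rounds*, grouped into $g$ *cycles* of $2k$ rounds. In each cycle, every family is used for two consecutive rounds. For these two rounds we draw a single uniformly random order of the family's quadruples, independently of all other choices, and append the dummy quadruples.

In round $j$, each page of the $i$-th quadruple is requested once, at time $(j-1)g+2(i-1)$. There are $N=nR=4kg^2$ requests in all, and $T=gR-2$.

**Reduced Costs.** Fix a page, and let $r_j=(j-1)g+o_j$ be the arrival time of its request in round $j$. Give this request the *price* $\pi_j=(-1)^{j+1}o_j$ if the page is main, and $\pi_j=0$ if it is a dummy. Rounds $2i-1$ and $2i$ use the same order, so
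$$|\pi_j|\le m,\qquad\sum_j\pi_j=0,\qquad r_{j+1}-r_j=g+\pi_j+\pi_{j+1}.$$
Also $r_j-r_i\ge(j-i)g-m$ for $i\le j$.

Given a schedule, let $a_t$ be the number of requests served in slot $t$. If $a_t\ge1$, call the latest of them the *anchor* of the slot, and let $d_t$ be its response time. If $a_t=0$, put $d_t=0$.

Let $c_t$ be the sum, over the requests served in slot $t$, of response time minus price. Then $\sum_tc_t$ is the total response time, and
$$c_t=g+2d_t\ \text{ if }a_t=2,\qquad c_t\ge d_t+g\binom{a_t}2-2ma_t\ \text{ always}.\tag{4.1}$$

**Claim 1.** *The LP value of the instance is at most $g/2+3$.*

*Proof.* In each of the two slots after a quadruple is requested, send a quarter of each of its pages. Fill the slots $T+3,\dots,T+n$ so that every page has mass 1 in $(T,T+n]$.

A request of round $j<R$ then costs at most $2+(r_{j+1}-r_j)/2$. A request of round $R$ costs at most $3g$. The average is at most $2+g/2+3g/R\le g/2+3$. ∎

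### 4.1 Completeness

**Lemma 4.1.** *For a Yes instance, $\mathrm{OPT}\le g/2+3$ for every choice of the orders.*

*Proof.* Take a coloring that balances all sets. Give $\bar u$ the color opposite to that of $u$, and color each dummy quadruple evenly. All quadruples are now balanced.

When a quadruple is requested in round $j$, send its two pages of color $(-1)^j$ in the next two slots. After the last round, send the $g$ pages that are still waiting.

Slots of the first round have $c_t\le2+m\le g+4$. Slots of later rounds have $a_t=2$ and $d_t\le2$, so $c_t\le g+4$ by (4.1). The last $g$ slots have $c_t\le3g$. The total is at most $(g+4)N/2+3g^2\le(g/2+3)N$. ∎

### 4.2 Soundness

**Theorem 4.2.** *There is a constant $c_0>0$ such that, for a No instance, $\mathrm{OPT}>g/2+c_0(g/\log g)^{1/3}$ with probability $1-o(1)$ as $m\to\infty$.*

A *marking* assigns a sign to each pair $(p,j)$ of a page and a round, and hence to each request. It has a *break* at $(p,j)$ if $(p,j)$ and $(p,j+1)$ have the same sign. These notions do not depend on the random orders.

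For an integer $w$, a *window* consists of $w$ consecutively requested quadruples and does not contain the very first quadruple of the instance. Let $X$ denote the sum of the marks in a window. Let $\Phi$ be the sum of $|X|$ over all windows.

We show that a cheap schedule gives a marking with few breaks and small $\Phi$, and then that such a marking is unlikely to exist.

**Lemma 4.2.** *Let $b\ge1$ and $1\le w\le g$. If $\mathrm{OPT}\le g/2+b$, then some marking has at most $8bN/g$ breaks and satisfies $\Phi\le24bN$.*

*Proof.* Take an optimal schedule that finishes by slot $H=gR+n$. Let $F=\sum_{t=1}^H|a_t-2|$.

Every integer $a\ge0$ satisfies
$$\binom a2\ge\max\{a-1,\,2a-3\}=1+\tfrac32(a-2)+\tfrac12|a-2|.$$
If $a\ne2$, then also $2ma\le6m|a-2|=g|a-2|/4$. So (4.1) gives, for every slot,
$$c_t\ge d_t+g+\tfrac32g(a_t-2)+\tfrac14g|a_t-2|.$$
Sum over $t$, using $\sum_t(a_t-2)=N-2H=-2n$. We obtain
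$$(g/2+b)N\ge gN/2-2gn+\sum_td_t+gF/4.$$
Since $2gn\le N$, it follows that
$$\sum_td_t\le2bN,\qquad F\le8bN/g.\tag{4.2}$$

Mark the anchors $+1$ and all other requests $-1$. Two consecutive marks $+1$ of a page correspond to a slot with $a_t=1$. Two consecutive marks $-1$ belong to requests served in the same slot, and a slot accounts for $(a_t-2)_+$ such pairs. So there are at most $F$ breaks.

Let $Q(t)$ count the anchors that have arrived by time $t$ and are served after slot $t$. Then $\sum_{t\ge0}Q(t)=\sum_td_t$.

Consider the window requested at times $t+2,t+4,\dots,t+2w$, where $t\ge0$ is even. It contains $2w+X/2$ anchors. Let $I_t$ count the slots $u\in(t,t+2w]$ with $a_u=0$. Every other slot of this interval serves exactly one anchor, so
$$Q(t+2w)-Q(t)=X/2+I_t.$$
Thus $|X|\le2Q(t)+2Q(t+2w)+2I_t$. At most $F$ slots have $a_u=0$, and each is counted for at most $w$ windows. By (4.2), $\Phi\le4\sum_td_t+2wF\le24bN$. ∎

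**Lemma 4.3.** *There is a constant $c_1\in(0,1)$ such that the following holds for a No instance with $m$ large. Let $1\le b\le g^{1/3}$ and $1\le w\le g^{2/3}$. For each fixed marking with at most $8bN/g$ breaks,*
$$\Pr\big[\Phi<c_1N\sqrt w\big]\le w\,e^{-c_1N/w}.$$

*Proof.* There are at most $32kbg$ breaks. So at least $g/2$ cycles contain at most $64kb$ breaks each. Consider such a cycle.

The marks of its first round give a coloring of $U$, which leaves at least $\kappa m$ sets unbalanced. At most $64kb\Delta\le\kappa m/2$ of these sets contain a page with a break in the cycle. The others are unbalanced in every round of the cycle, and some family contains at least $\kappa m/(2k)$ of them.

Put $M=m/2$ and $\kappa'=\kappa/k$. We have found at least $g/2$ rounds, in different cycles, in each of which at least $\kappa'M$ of the $M$ main quadruples are unbalanced. These rounds depend only on the marking, and their orders are independent.

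Fix $\rho\in\{1,\dots,w\}$. In each chosen round, skip the first $\rho$ quadruples and take the next $\lfloor\kappa'M/(4w)\rfloor$ disjoint windows. For large $m$, these windows lie within the first $\kappa'M/2$ positions of the round. There are $\Omega(N/w)$ of them in total. Let $\Phi_\rho$ be the sum of $|X|$ over them.

Reveal the orders from left to right. Given the past, the next chosen window is a sample of size $w$, drawn without replacement from $M'\ge M/2\ge2w$ quadruples. Their mark sums lie in $\{0,\pm2,\pm4\}$, and at least a $\kappa'/2$ fraction of them are nonzero. So the mean $\nu$ and variance $V$ of these sums satisfy $\nu^2+V\ge2\kappa'$. Hence
$$\mathbb EX^2=w^2\nu^2+wV\,\frac{M'-w}{M'-1}\ \ge\ \max\{w^2\nu^2,\ \kappa'w\}.$$

By Hoeffding [11, Theorem 4], the expectation of a continuous convex function of the sample sum is at most its expectation under sampling with replacement. This gives $\mathbb E(X-w\nu)^4=O(w^2)$. Therefore
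$$\mathbb EX^4=O(w^4\nu^4+w^2)=O\big((\mathbb EX^2)^2\big).$$
By the Paley–Zygmund inequality, $|X|\ge\sqrt{\kappa'w/2}$ holds with at least constant probability, whatever the past.

The number of chosen windows in which this happens thus stochastically dominates a binomial variable with mean $\Omega(N/w)$. By the Chernoff bound, for a small enough constant $c_1$,
$$\Pr\big[\Phi_\rho<c_1N/\sqrt w\big]\le e^{-c_1N/w}.$$
Different values of $\rho$ use different windows, so $\Phi\ge\sum_\rho\Phi_\rho$. A union bound over $\rho$ finishes the proof. ∎

*Proof of Theorem 4.2.* Let $b=c_0(g/\log g)^{1/3}$ and $w=\lceil(25b/c_1)^2\rceil$. For large $m$ both lemmas apply, and $c_1N\sqrt w>24bN$.

Put $F_0=8bN/g$, so that $n\le F_0\le N$. A marking is determined by its first round and its set of breaks. The number of markings with at most $F_0$ breaks is therefore at most
$$2^n(eN/F_0)^{F_0}\le2^{2F_0\log g}=2^{16c_0^3N/b^2}.$$
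On the other hand, $c_1N/w\ge c_1^3N/(1250b^2)$. Choose $c_0$ small enough in terms of $c_1$. By Lemma 4.3, the probability that any of these markings has $\Phi\le24bN$ is then at most $we^{-c_1N/(2w)}=o(1)$. Outside this event, Lemma 4.2 gives $\mathrm{OPT}>g/2+b$. ∎

*Proof of Theorems 1.3 and 1.4.* The construction takes randomized polynomial time, and $g/2=n/4$. So Theorem 4.1, Lemma 4.1 and Theorem 4.2 give Theorem 1.4.

For Theorem 1.3, take disjoint copies of a 5-element set together with all its 4-element subsets. A coloring that balanced all five subsets of a copy would give its five elements the same color, which is impossible. These are therefore arbitrarily large No instances, with $\Delta=4$ and $\kappa=1/5$. The proof of Theorem 4.2 works for any fixed $\Delta$ and $\kappa$. Together with Claim 1, it gives the gap. ∎

## A Proof of Lemma 3.1

We use the leverage-score reweighting of Cohen et al. [8]. If $M$ has rank zero, take $D=I$. Otherwise delete dependent rows, so that $M$ has full row rank. Let $M_v$ be column $v$ of $M$, and define
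$$\tau_v=1-\Pi_{vv}=D_{vv}^2\,M_v^{\mathsf T}(MD^2M^{\mathsf T})^{-1}M_v.$$
These numbers are nonnegative, and their sum is the rank of $M$, which is at most $r$.

Start with $D=I$. While some $v$ has $\tau_v>1/2$ and $D_{vv}^2>\zeta$, halve $D_{vv}$. The process ends after $O(m'\log(2/\zeta))$ halvings.

A halving decreases $MD^2M^{\mathsf T}$ in the semidefinite order. So it decreases $\tau_v$ by a factor of at most 4, and it decreases no other $\tau_u$. Every coordinate that has been halved thus has $\tau_v>1/8$ from then on. It follows that at most $8r<m'$ coordinates are ever halved.

Some coordinate therefore ends with $D_{vv}=1$, and hence with $\tau_v\le1/2$. Since $U_{vv}=D_{vv}^2(1-\tau_v)$, this gives $\operatorname{tr}U\ge1/2$.

At termination, every $v$ has $D_{vv}^2\le\zeta$ or $D_{vv}^2\le2U_{vv}$. Therefore
$$U=D\Pi D\preceq D^2\preceq2\operatorname{diag}(U)+\zeta I.\qquad∎$$
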